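\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fsu}{\mathfrak{su}}

\title{\textbf{Hamiltonian engineering in qubit networks:\\ a short proof by refocusing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

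\begin{document}
\maketitle

\begin{abstract}
Beschastnyi, Patel and Tinoco recently studied the convex hull of the orbit of a drift Hamiltonian under a group of ideal pulses. They considered networks of identical qubits with a nonzero coupling $\beta XX+\gamma YY+\delta ZZ$ on each edge, and with either $X$-controls or $X,Y$-controls on every qubit. They found the affine hull of the orbit, and explicit inequalities which guarantee that a Hamiltonian can be engineered. We give one short proof of both results, with the same constants. A nearest-point argument shows that a term of the drift can be isolated whenever each unwanted term is reversed by some pulse fixing the wanted one. The two-qubit constant comes from the singular value decomposition and the triangle inequality. Neither root spaces nor a description of the two-qubit orbitope is needed. The nearest-point argument also gives the criterion for universal decoupling from finite-dimensional baths, at the level of effective Hamiltonians.
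\end{abstract}

\section{Introduction}

The propagator of an $n$-level quantum system with $m$ real controls satisfies
\begin{equation}\label{eq:system}
 i\dot U=\Big(H_0+\sum_{j=1}^m u_jH_j\Big)U,\qquad U(0)=I.
\end{equation}
The drift $H_0$ and the control Hamiltonians $H_j$ lie in $\fsu(n)$, which we identify with the traceless Hermitian matrices, with scalar product $\Tr(AB)$. When the amplitudes $u_j$ are unrestricted, the unitaries $e^{-i\theta H_j}$ may be treated as instantaneous pulses. Inserting pulses between periods of free evolution replaces $H_0$ by an average of its conjugates.

Averaging over a whole group of pulses is the basis of dynamical decoupling \cite{VKL,Zan}. General convex combinations appear in time-optimal control \cite{KBG,AC} and in Hamiltonian simulation \cite{Ben,DNBT}. Beschastnyi, Patel and Tinoco \cite{BPT} study the set of all such combinations by means of representation theory, and describe it for two kinds of qubit networks. We reprove the three theorems stated in their introduction, starting from a narrower question:
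\begin{center}
\textit{When can pulses keep one term of the drift intact and remove all the others?}
\end{center}

We first recall the setting and the statements.

\begin{definition}
The \emph{pulse group} $G\subset SU(n)$ is the closure of the group generated by the $e^{-i\theta H_j}$, for $\theta\in\R$ and $1\le j\le m$. Its Lie algebra is $\fg$. With $\Ad_gH=gHg^\dagger$, the \emph{orbitope of effective Hamiltonians} is $\cO=\conv(\Ad_GH_0)$. A Hamiltonian \emph{can be engineered} if it lies in $\cO+\fg$.
\end{definition}

The first statement is the classical decoupling criterion. As in \cite{BPT}, decoupling means that the effective Hamiltonian has no interaction term. Strategies and their effective Hamiltonians are defined in Section~\ref{sec:pulses}. Let $V_0\subset\fsu(n)$ be the subspace fixed by $\Ad_G$.

\begin{theorem}[{\cite[Theorem 1.3]{BPT}}]\label{thm:decoupling}
Couple \eqref{eq:system} to an uncontrolled bath of finite dimension $d$, so that the drift becomes
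\[
 H_0\otimes I+I\otimes H_B+H_{int},\qquad H_{int}\in\fsu(n)\otimes\fsu(d).
\]
There is one strategy that decouples the system for all $d$, $H_B$ and $H_{int}$ if and only if $V_0=\{0\}$. The effective Hamiltonian of any such strategy is $H_{pulse}\otimes I+I\otimes H_B$ with $H_{pulse}\in\fg$.
\end{theorem}

For the main theorem, place $N$ qubits at the vertices of a simple graph. Sums over $j\sim k$ run over its edges, each listed once, with $j<k$. Write $(P_{1,j},P_{2,j},P_{3,j})=(X_j,Y_j,Z_j)$ for the Pauli matrices of qubit $j$. The drift is
\begin{equation}\label{eq:drift}
 H_0=\omega\sum_j Z_j+\sum_{j\sim k}h_{jk},\qquad h_{jk}=\beta X_jX_k+\gamma Y_jY_k+\delta Z_jZ_k,
\end{equation}
with real constants and $(\beta,\gamma,\delta)\neq0$. Let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the numbers $|\beta|,|\gamma|,|\delta|$ in decreasing order, and put
\begin{equation}\label{eq:R}
 R=\min\Big\{\sigma_1,\ \frac{\sigma_1+\sigma_2-\sigma_3}{\sqrt3}\Big\}>0.
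\end{equation}
This is the constant $R$ of \cite{BPT}. Finally, let $W_j=\spann_\R\{P_{p,j}\}_p$ and $W_{jk}=\spann_\R\{P_{p,j}P_{q,k}\}_{p,q}$.

\begin{theorem}[{\cite[Theorems 1.4 and 1.6]{BPT}}]\label{thm:main}
Let the drift be \eqref{eq:drift}.
\begin{enumerate}
\item Suppose that the control Hamiltonians are $X_1,\dots,X_N$. Then $\Aff(\Ad_GH_0)$ is the set of all Hamiltonians
\begin{equation}\label{eq:familyX}
\begin{split}
 \beta\sum_{j\sim k}X_jX_k&+\omega\sum_j(a_jZ_j+b_jY_j)\\
 &+\frac{\delta-\gamma}{2}\sum_{j\sim k}\big(a_{jk}(Z_jZ_k-Y_jY_k)+b_{jk}(Y_jZ_k+Z_jY_k)\big)\\
 &+\frac{\delta+\gamma}{2}\sum_{j\sim k}\big(\tilde a_{jk}(Z_jZ_k+Y_jY_k)+\tilde b_{jk}(Y_jZ_k-Z_jY_k)\big)
\end{split}
\end{equation}
with real coefficients. Such a Hamiltonian lies in $\cO$, and so can be engineered, whenever
\begin{equation}\label{eq:boundX}
 \sum_j\sqrt{a_j^2+b_j^2}+\sum_{j\sim k}\Big(\sqrt{a_{jk}^2+b_{jk}^2}+\sqrt{\tilde a_{jk}^2+\tilde b_{jk}^2}\Big)\le1.
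\end{equation}
\item Suppose that the control Hamiltonians are $X_1,Y_1,\dots,X_N,Y_N$. Then
\begin{equation}\label{eq:affXY}
 \Aff(\Ad_GH_0)=\bigoplus_j\omega W_j\ \oplus\ \bigoplus_{j\sim k}W_{jk}.
\end{equation}
The Hamiltonian $\sum_{j,p}a_{p,j}P_{p,j}+\sum_{j\sim k}\sum_{p,q}a_{pq,jk}P_{p,j}P_{q,k}$, with real coefficients and arbitrary $a_{p,j}$, can be engineered whenever
\begin{equation}\label{eq:boundXY}
 \sum_{j\sim k}\Big(\sum_{p,q=1}^3a_{pq,jk}^2\Big)^{1/2}\le R.
\end{equation}
\end{enumerate}
\end{theorem}

In \cite{BPT} the affine hulls and the estimates have separate proofs. The affine hulls come from the isotypic decomposition of $\fsu(2^N)$, which in the first case requires a classification of restricted roots. The estimates come from successive averages over continuous and finite subgroups. The constant $R$ is then derived from a theorem on maximal ellipsoids \cite{BB}, the Miranda--Thompson description of an $SO(3)\times SO(3)$ orbitope \cite{MT}, and a case analysis of distances to its faces.

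Our proof is shorter for three reasons. First, one criterion, checked on two terms at a time, replaces the successive averages (Lemma~\ref{lem:refocus}). Second, a two-line inequality replaces \cite{BB}, \cite{MT} and the case analysis (Lemma~\ref{lem:ball}). Third, the orbits of the isolated terms already span the affine hull, so $\fsu(2^N)$ never has to be decomposed. The only outside facts used for Theorem~\ref{thm:main} are elementary convexity, the singular value decomposition, and the surjection $SU(2)\to SO(3)$.

Several of the ideas come from earlier work. The plan of isolating terms, rotating them and taking a convex hull is that of \cite[Appendix A]{BPT}, where a related construction is credited to \cite{AC}. Isolation of terms by Pauli pulses is standard when all local unitaries are available \cite{DNBT,BDNB}, and \eqref{eq:affXY} is implicit in those papers. The proof of Lemma~\ref{lem:refocus} is the minimal-norm argument of mean ergodic theory \cite{AB}, applied to a stabilizer. Recording the action of local pulses by phases, as in Section~\ref{sec:X}, is also the starting point of \cite{FKHK}. The signed diagonal form used in Lemma~\ref{lem:ball} appears in \cite{Ben}, where the two-qubit simulation problem is solved exactly; we do not use that solution.

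Section~\ref{sec:pulses} recalls how effective Hamiltonians are realized. Section~\ref{sec:orbitopes} contains the two lemmas, and Section~\ref{sec:applications} proves the theorems. Two short proofs are placed in the appendix.

\section{Pulse strategies and effective Hamiltonians}\label{sec:pulses}

Since $e^{-i\varepsilon(H_0+\theta H_j/\varepsilon)}\to e^{-i\theta H_j}$ as $\varepsilon\to0$, the system \eqref{eq:system} approximates every element of $G$ in arbitrarily short time. A \emph{strategy} consists of finitely many pulses $g_s\in G$, weights $p_s\ge0$ with sum $1$, and an element $H_{pulse}\in\fg$. Its \emph{effective Hamiltonian} is
\[
 H_{eff}=\Phi H_0+H_{pulse},\qquad \Phi=\sum_sp_s\Ad_{g_s}.
\]
The name is justified by the Trotter formula
\[
 e^{-itH_{eff}}=\lim_{r\to\infty}\Big(e^{-itH_{pulse}/r}\prod_s g_s\,e^{-itp_sH_0/r}g_s^\dagger\Big)^r,\qquad t\ge0,
\]
in which every factor is a pulse or a free evolution, and the free evolutions last for a total time $t$. The effective Hamiltonians of all strategies form the set $\cO+\fg$.

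\section{Orbitopes}\label{sec:orbitopes}

Let $V$ be a finite-dimensional orthogonal representation of a compact group $G$, and let $\pi_0$ be the orthogonal projection onto its fixed vectors. For $v\in V$ the orbitope $\conv(Gv)$ is compact, convex and $G$-invariant.

\begin{lemma}[Refocusing]\label{lem:refocus}
Let $v,h\in V$. Either of the following conditions implies $h\in\conv(Gv)$.
\begin{enumerate}
\item[(a)] The difference $v-h$ is a linear combination of vectors $M$, for each of which some $g\in G$ satisfies $gh=h$ and $gM=-M$.
\item[(b)] $h=\pi_0v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be the point of $\conv(Gv)$ nearest to $h$, and put $y=x-h$. Moving from $x$ towards $v$ cannot decrease the distance to $h$. Hence $\langle y,v-x\rangle\ge0$, that is,
\[
 \|y\|^2\le\langle y,v-h\rangle .
\]
It suffices to show that the right-hand side is zero. The nearest point is unique, so every $g$ that fixes $h$ also fixes $y$. In case (a) this gives $\langle y,M\rangle=\langle gy,gM\rangle=-\langle y,M\rangle$, so $y$ is orthogonal to each $M$. In case (b) it shows that $y$ is fixed by all of $G$, so $y$ is orthogonal to $v-\pi_0v$.
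\end{proof}

In (a) the pulse $g$ may depend on $M$, and its effect on the other unwanted terms is irrelevant. This is what makes the condition quick to check.

The second lemma supplies the constant $R$. We give real $3\times3$ matrices the Frobenius scalar product and norm.

\begin{lemma}\label{lem:ball}
Let $D=\diag(\beta,\gamma,\delta)$ and let $R$ be given by \eqref{eq:R}. Then every real $3\times3$ matrix of norm at most $R$ lies in $\conv\{Q_1DQ_2^T:Q_1,Q_2\in SO(3)\}$.
\end{lemma}

Lemma~\ref{lem:refocus} also gives the general description of orbitopes in \cite[Lemmas 3.2 and 3.3]{BPT}; see also \cite[Section 2]{SSS}. We record it for completeness, although neither theorem depends on it.

\begin{proposition}\label{prop:interior}
The point $\pi_0v$ lies in the relative interior of $\conv(Gv)$. If $\pi_\lambda$ are the projections onto the nontrivial isotypic components of $V$, then $\Aff(Gv)=\pi_0v+\bigoplus_\lambda\spann(G\pi_\lambda v)$.
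\end{proposition}

Lemma~\ref{lem:ball} and Proposition~\ref{prop:interior} are proved in the appendix.

\section{Applications}\label{sec:applications}

\subsection{Dynamical decoupling}

We prove Theorem~\ref{thm:decoupling}. Pulses act on the coupled system as $g\otimes I$, so a strategy has effective Hamiltonian
\[
 (\Phi H_0+H_{pulse})\otimes I+I\otimes H_B+(\Phi\otimes\id)H_{int}.
\]
Taking $H_{int}=A\otimes B$ shows that the last term vanishes for all interactions exactly when $\Phi=0$. In that case the effective Hamiltonian has the stated form.

Every $\Phi$ is the identity on $V_0$, so $\Phi=0$ forces $V_0=\{0\}$. Conversely, suppose that $V_0=\{0\}$. Let $G$ act on $\End(\fsu(n))$ by $L\mapsto\Ad_g\circ L$, which preserves the Frobenius scalar product. A fixed $L$ has its range in $V_0$, so it is zero. Lemma~\ref{lem:refocus}(b) with $v=\id$ now gives $0\in\conv\{\Ad_g:g\in G\}$, that is, a strategy with $\Phi=0$.\qed

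\subsection{Qubit networks with $X$-controls}\label{sec:X}

We prove the first part of Theorem~\ref{thm:main}. Here $G$ is the torus of pulses $g_\theta=\exp(-\frac i2\sum_j\theta_jX_j)$, $\theta\in\R^N$. It fixes $F=\beta\sum_{j\sim k}X_jX_k$. The matrix $S_j=Z_j+iY_j$ satisfies $X_jS_j-S_jX_j=-2S_j$, so $g_\theta S_jg_\theta^\dagger=e^{i\theta_j}S_j$.

Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. We attach one vector $\alpha$ to each vertex $j$ and two to each edge $j\sim k$, together with a number $c_\alpha$ and Hermitian matrices $A_\alpha,B_\alpha$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
 \alpha & c_\alpha & A_\alpha+iB_\alpha & A_\alpha & B_\alpha\\ \hline
 e_j & \omega & S_j & Z_j & Y_j\\
 e_j+e_k & (\delta-\gamma)/2 & S_jS_k & Z_jZ_k-Y_jY_k & Y_jZ_k+Z_jY_k\\
 e_j-e_k & (\delta+\gamma)/2 & S_jS_k^\dagger & Z_jZ_k+Y_jY_k & Y_jZ_k-Z_jY_k
\end{array}
\]
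Conjugation by $g_\theta$ multiplies the middle column by $e^{i\alpha\cdot\theta}$. Thus
\begin{equation}\label{eq:rotation}
 H_0=F+\sum_\alpha c_\alpha A_\alpha,\qquad
 \Ad_{g_\theta}A_\alpha=\cos(\alpha\cdot\theta)A_\alpha-\sin(\alpha\cdot\theta)B_\alpha .
\end{equation}

Any two distinct vectors $\alpha,\alpha'$ in the table are linearly independent, so some $\theta$ satisfies $\alpha\cdot\theta=0$ and $\alpha'\cdot\theta=\pi$. The pulse $g_\theta$ then fixes $F+c_\alpha A_\alpha$ and reverses $A_{\alpha'}$. By Lemma~\ref{lem:refocus}(a), $\cO$ contains $F+c_\alpha A_\alpha$. It therefore contains the orbit of this point,
\[
 C_\alpha=\{F+c_\alpha(aA_\alpha+bB_\alpha):a^2+b^2=1\},
\]
and the centre $F$ of that circle.

The Hamiltonian \eqref{eq:familyX} is $F+\sum_\alpha c_\alpha(a_\alpha A_\alpha+b_\alpha B_\alpha)$, and \eqref{eq:boundX} says that the numbers $r_\alpha=\sqrt{a_\alpha^2+b_\alpha^2}$ have sum at most $1$. The Hamiltonian is then a convex combination of one point from each $C_\alpha$, with weight $r_\alpha$, and of $F$, with weight $1-\sum_\alpha r_\alpha$. So it lies in $\cO$.

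By \eqref{eq:rotation}, the orbit of $H_0$ lies in the affine space of all Hamiltonians \eqref{eq:familyX}. The circles $C_\alpha\subset\cO$ affinely span this space, so it equals $\Aff(\cO)=\Aff(\Ad_GH_0)$.\qed

\subsection{Qubit networks with $X,Y$-controls}

We prove the second part of Theorem~\ref{thm:main}. Now $G=\{g_1\otimes\dots\otimes g_N:g_j\in SU(2)\}$ and $\fg=\bigoplus_jW_j$. Up to a phase, every product of Pauli matrices is a pulse.

Let $h$ be a vertex term $\omega Z_j$ or an edge term $h_{jk}$ of \eqref{eq:drift}, and let $M$ be a Pauli product occurring in another term. Suppose first that $M$ involves a qubit $l$ outside the vertex or edge of $h$. Then a Pauli matrix on $l$ that anticommutes with $M$ fixes $h$ and reverses $M$. The only other possibility is that $h=h_{jk}$ and $M$ is $Z_j$ or $Z_k$, and then the pulse $X_jX_k$ does the same. By Lemma~\ref{lem:refocus}(a), $\cO$ contains $h$, and hence $\conv(\Ad_Gh)$.

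The group $G$ acts on the spaces $W_j\simeq\R^3$ by arbitrary independent rotations. So $\conv(\Ad_G(\omega Z_j))$ contains $0$ and spans $\omega W_j$. Identify $\sum_{p,q}a_{pq}P_{p,j}P_{q,k}\in W_{jk}$ with the matrix $A=(a_{pq})$. Then $G$ acts on $W_{jk}$ by all the maps $A\mapsto Q_1AQ_2^T$ with $Q_1,Q_2\in SO(3)$, and $h_{jk}$ corresponds to $\diag(\beta,\gamma,\delta)$. By Lemma~\ref{lem:ball}, $\cO$ contains the ball $\|A\|\le R$ of each $W_{jk}$ with $j\sim k$.

Taking convex combinations with weights $\|A_{jk}\|/R$, and the remaining weight on $0$, we see that $\cO$ contains every sum $\sum_{j\sim k}A_{jk}$ with $A_{jk}\in W_{jk}$ and $\sum_{j\sim k}\|A_{jk}\|\le R$. This is condition \eqref{eq:boundXY}, and adding $\fg$ makes the coefficients $a_{p,j}$ arbitrary.

Finally, the right-hand side of \eqref{eq:affXY} is an invariant subspace containing $H_0$, so it contains $\cO$. We have just seen that $\cO$ contains $0$ and spans every summand. This proves \eqref{eq:affXY}.\qed

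\section*{Appendix A: Proofs of Lemma~\ref{lem:ball} and Proposition~\ref{prop:interior}}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By the separation theorem, it suffices to find, for each matrix $B$, a point $D'$ in the orbit of $D$ with $\langle B,D'\rangle\ge R\|B\|$.

The orbit of a matrix with singular values $s_1\ge s_2\ge s_3\ge0$ contains $\diag(s_1,s_2,\pm s_3)$ for some choice of sign. To see this, take a singular value decomposition and negate the last column of each orthogonal factor of determinant $-1$. Since the action is orthogonal, we may assume that $B=\diag(s_1,s_2,\pm s_3)$. Choose $D'=\diag(\sigma_1,\sigma_2,\pm\sigma_3)$ in the orbit of $D$. The triangle inequality for $(s_1,s_2,s_2)=(s_1-s_2,0,0)+(s_2,s_2,s_2)$ gives
\[
 \|B\|\le\|(s_1,s_2,s_2)\|\le(s_1-s_2)+\sqrt3\,s_2 .
\]
Whatever the two signs are, it follows from $s_3\le s_2$ and \eqref{eq:R} that
\[
 \langle B,D'\rangle\ge\sigma_1s_1+\sigma_2s_2-\sigma_3s_2
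 =\sigma_1(s_1-s_2)+\frac{\sigma_1+\sigma_2-\sigma_3}{\sqrt3}\,\sqrt3\,s_2\ge R\|B\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interior}]
The relative interior of $\conv(Gv)$ is nonempty, convex and $G$-invariant. If $x$ is one of its points, it therefore contains $\conv(Gx)$, and so contains $\pi_0x$ by Lemma~\ref{lem:refocus}(b). Since $\pi_0$ is constant on $\conv(Gv)$, we have $\pi_0x=\pi_0v$.

In particular $\pi_0v\in\Aff(Gv)$, so $\Aff(Gv)=\pi_0v+L$ with $L=\spann G(v-\pi_0v)$. Like every invariant subspace, $L$ is the direct sum of its projections onto the isotypic components. These projections commute with $G$, so $\pi_0L=\{0\}$ and $\pi_\lambda L=\spann(G\pi_\lambda v)$.
\end{proof}

\end{document}
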